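# Sharp stopping widths and error lower bounds for expanding deep neural network regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Wang and Zhang regularize ill-posed problems by minimizing a penalized residual over growing classes of deep networks. For two algorithms, they prove weak convergence and upper bounds on the terminal architecture. We study how far these results can be improved for exact minimizers, with the ReLU expansion schedule and the norm penalties used in their experiments.

For the first algorithm, we consider forward maps that smooth by exactly $a$ derivatives, and an $\alpha$-Hölder ball of solutions with $L^2$ norm bounded below. We find the exact order of the worst-case terminal width. We also prove a lower bound on the worst-case $L^2$ error, which is attained if stopping is forbidden before an explicit noise-dependent stage. With the original penalty weights for Lipschitz forward maps, this bound has the optimal order if and only if $a\ge 3\alpha/2$.

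For the second algorithm, we consider the $H^1$ penalty and injective, sufficiently smoothing linear operators into a Hilbert space. For every nonzero solution, the known architecture bound is attained up to a logarithm, and strong convergence in $H^1$ fails. The worst-case relative error has upper limit at least $(\tau-1)^{-1/2}$, where $\tau$ is the discrepancy parameter.

## 1 Introduction

Many reconstruction tasks in imaging and in the physical sciences lead to an operator equation
$$A(f)=g,$$
whose solution $f^\dagger$ does not depend continuously on $g$. Only data $g^\delta$ with $\|g^\delta-A(f^\dagger)\|_{\mathcal Y}\le\delta$ are available. We call such data *admissible*. A regularization method is judged by its error for the worst admissible data and by the size of the discretization it needs [1].

Zhu, Wang and Zhang [2] recently proposed to let a discrepancy principle choose the size of a deep network representing the solution. At stage $k$, they minimize
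$$J_k(\phi)=\|A(\phi)-g^\delta\|_{\mathcal Y}+\beta_k\mathcal R(\phi)$$
over networks of width $N_k$ and depth $L_k$ with bounded parameters. The weight $\beta_k$ is tied to an approximation bound for that class. Their Algorithm 1 stops when the residual is at most $\tau\delta$, and their Algorithm 2 stops when $J_k$ is at most $\tau\delta$. Both converge weakly in the space that defines the penalty. If $A$ is locally $\theta$-Hölder, the terminal architectures satisfy
$$N(\delta)=O\big(\delta^{-\frac d{\alpha\theta}}\big),\qquad N(\delta)L(\delta)=O\big(\delta^{-\frac d{2(s-1)\theta}}|\log\delta|^2\big). \tag{1}$$
The first bound is for Algorithm 1 and $\alpha$-Hölder solutions. The second is for Algorithm 2 and $C^s$ solutions. No error rates or lower bounds are proved in [2].

The closest other works give upper error bounds for Tikhonov regularization over shallow networks [3] and over compact sets of networks [4]. Without a network constraint, the ingredients of the method are classical. They include the sequential discrepancy principle [5] and its saturation [6], exact penalization by an unsquared residual [7], and stopping rules that involve the penalty [8]. It is also classical that a quadratic Tikhonov parameter of order $\delta^2$ guarantees only weak convergence [1].

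The relevant approximation theory is also well developed. Bit extraction allows a network of width $N$ and depth $L$ to store about $N^2L^2\log N$ bits [9, 10], even with bounded parameters [11]. The matching entropy bound is in [12]. Multilevel quantization turns such storage results into optimal Sobolev approximation rates [13, 14]. Hernandez and Zuazua [15] use cellwise cancellation to obtain rates in negative norms for narrow networks. Our approximation lemmas combine these ideas.

These results leave the following question open: *at which architecture do the expanding algorithms really stop, and how accurate can their output be?* The difficulty lies in the lower bounds. The admissible classes are not convex, so there is no formula for the minimizers. Moreover, a network that has just become large enough to fit the signal might have no capacity left to fit the noise. We construct solutions that are hard at one stage, but are fitted with room to spare at the next.

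For the schedule and penalties specified in Sections 2 and 3, our contributions are as follows.

- Under a two-sided smoothing condition of order $a$, we determine the worst-case stopping index of Algorithm 1 up to an additive constant, on Hölder balls with $L^2$ norm bounded below. The first exponent in (1) can be lowered for every finite $a$, but not uniformly in $a$.

- In the same setting, we prove uniform strong convergence and a lower bound on the worst-case error. The bound is attained if the first stage at which stopping is allowed is chosen suitably in terms of $\delta$. For the weights of [2] with $\theta=1$, it has the optimal order exactly when $a\ge3\alpha/2$.

- For Algorithm 2 with the $H^1$ penalty and an injective, sufficiently smoothing linear operator into a Hilbert space, weak convergence cannot be improved to strong convergence for any nonzero solution. The second bound in (1) is attained up to a logarithm. This covers both linear examples of [2].

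Section 2 collects the approximation tools. Section 3 states and proves the main theorems. Section 4 gives examples, and Section 5 concludes. The approximation lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Notation

Let $d\ge2$ and $\Omega=(0,1)^d$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, $\|\cdot\|_1$ for the norm of $H^1(\Omega)$, and $\bar u=\int_\Omega u$. For $a>0$, put
$$\|u\|_{-a}=\sup\{\langle u,v\rangle:\|v\|_{H^a(\mathbb R^d)}\le1\}.$$
Then $|\bar u|\lesssim\|u\|_{-a}\le\|u\|$. Fix $\alpha\in(0,1]$ and $0<m<M$, and define
$$\mathcal F=\{f:\ \|f\|_{C^\alpha}\le M,\ \|f\|\ge m\}.$$
Here $\|f\|_{C^\alpha}$ is the sum of the supremum norm and the Hölder constant. The lower bound keeps the solutions away from the origin, where a norm penalty is not smooth.

The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the fixed parameters of the problem and of the algorithm. They do not depend on $\delta$, the stage, the data, or the element of $\mathcal F$. In Theorem 3 they may depend on $f^\dagger$.

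Let $\mathcal D_j$ be the set of the $2^{jd}$ dyadic cubes $Q=2^{-j}(z_Q+\Omega)$ in $\Omega$, ordered lexicographically. Write $u_Q(x)=u(2^jx-z_Q)$. Let $\mathcal P$ be the space of polynomials of degree at most $\lceil a\rceil$. The Bramble–Hilbert lemma [16], interpolation and duality give
$$\|u\|_{-a}\lesssim2^{-ja}\|u\|\quad\text{if }u\perp\mathcal P\text{ on every }Q\in\mathcal D_j. \tag{2}$$

Let $\sigma(t)=\max\{t,0\}$. A *pyramid* is a function $\sigma(\varrho-|x-x_0|_1)$, $\varrho>0$, with support in $\Omega$. By combining $\dim\mathcal P+1$ disjointly supported pyramids, we obtain a function $\Psi\perp\mathcal P$ with $\|\Psi\|=1$. It is a ReLU network of fixed size.

**Lemma 1.** *There is $c_*>0$ such that every $u=\sum_{Q\in\mathcal D_j}c_Q\Psi_Q$ satisfies $\|u\|_{-a}\asymp2^{-ja}\|u\|$, and, for every $v\in L^2(\Omega)$,*
$$\|v-u\|_{-a}\le c_*\|u\|_{-a}\quad\Longrightarrow\quad\|v\|\ge\|v-\bar v\|\gtrsim\|u\|.$$

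*Proof.* Choose $\chi\in C_c^\infty(\Omega)$ with $\bar\chi=0$ and $\langle\Psi,\chi\rangle=1$, and put $u^*=\sum c_Q\chi_Q$. Disjointness of the supports and interpolation give
$$\langle u,u^*\rangle=\|u\|^2,\qquad\|u^*\|\lesssim\|u\|,\qquad\|u^*\|_{H^a(\mathbb R^d)}\lesssim2^{ja}\|u\|.$$
Together with (2), this proves the first claim. The second follows from $\langle v-\bar v,u^*\rangle=\langle v,u^*\rangle\ge(1-Cc_*)\|u\|^2$. ∎

For $S\subset\mathcal D_j$, put
$$w_S=\gamma2^{-j\alpha}\sum_{Q\in S}\Psi_Q.$$
These functions have mean zero and $C^\alpha$ norm $O(\gamma)$. We fix $\gamma>0$ so small that $m+tw_S\in\mathcal F$ for all $j$, $S$ and $t\in[0,1]$.

### 2.2 Deep neural networks with bounded parameters

Let $\mathcal N(N,L,r)$ be the set of ReLU networks of width at most $N$, with at most $L$ hidden layers, whose weights and biases have absolute value at most $r$. It is compact in $L^2(\Omega)$ [2, Lemma 1]. We use the schedule of [2, Section 4], with $M$ as the bound for $\|f^\dagger\|_\infty$:
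$$N_k=\max\{4d,2^{kd}+1\},\qquad L_k=2k+3,\qquad r_k=2\max\{kd,M\}\,2^{kd}.$$
The classes $\mathcal N_k=\mathcal N(N_k,L_k,r_k)$ are nested.

Networks can be padded with identity layers and run in parallel. Since $d\ge2$, this gives
$$\mathcal N_k+\mathcal N_k+\mathcal N_k\subset\mathcal N_{k+1}\quad\text{for large }k. \tag{3}$$
Depth can also replace large parameters. For $N\ge2$ and $B,r>1$,
$$\mathcal N(N,K,B)\subset\mathcal N\big(N,\ K+1+\lceil(K+1)\log B/\log r\rceil,\ r\big). \tag{4}$$
Indeed, divide the weights of layer $\ell$ by $B$ and its biases by $B^\ell$. The output becomes $y=B^{-K-1}\phi$. Then pass $(\sigma(y),\sigma(-y))$ through layers that each multiply by a factor of at most $r$.

### 2.3 Approximation theorems

We use two known results.

**Theorem 1.** *There is an absolute constant $C$ with the following properties.*

*(i) ([11].) For all sufficiently large $W$ and $K$, every $1$-Lipschitz function $[0,1]\to[-1,1]$ is within uniform distance $C(W^2K^2\log W)^{-1}$ of a ReLU network of width at most $W$ and depth at most $K$, with parameters bounded by $1$.*

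*(ii) ([12, Theorem 2.1].) For $N\ge d$, $r\ge1$ and $0<\varepsilon<1/2$, the class $\mathcal N(N,L,r)$ has an $\varepsilon$-net in $L^2(\Omega)$ whose cardinality has logarithm at most*
$$CN^2(L+1)\log\big(((N+1)r)^{L+1}/\varepsilon\big).$$

Define
$$h_k=4^{-k}k^{-3/d}\asymp(N_k^2L_k^2\log N_k)^{-1/d},\qquad e_k=h_k^{\alpha+a},\qquad\Gamma=3(\alpha+a).$$
Note that $k^22^{-\Gamma k}=o(e_k)$. The next four lemmas are proved in the Appendix. Lemmas 3 and 4 show that $e_k$ is the exact approximation order of $\mathcal N_k$ on $\mathcal F$ in the norm $\|\cdot\|_{-a}$.

**Lemma 2.** *There is $c_1>0$ such that the following holds for large $k$. Let $j\le3k$ and $2^k\le W\le N_k$. Suppose that $S\subset\mathcal D_j$ lies in a block of at most $c_1W^2k^3$ consecutive cubes. Then $\sum_{Q\in S}1_Q$ and $\sum_{Q\in S}\Psi_Q$ are each within $L^2$ distance $2^{-\Gamma k}$ of $\mathcal N(W,k,2^k)$.*

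**Lemma 3.** *For large $k$ and every $f\in\mathcal F$, there is $\phi\in\mathcal N_k$ with $\|f-\phi\|\lesssim h_k^\alpha$ and $\|f-\phi\|_{-a}\lesssim e_k$.*

**Lemma 4.** *There are $D_0\in\mathbb N$ and $c_2>0$ such that, with $j(k)=\lceil\log_2(1/h_k)\rceil+D_0$, the following holds. For each fixed $t\in(0,1]$ and all large $k$, some $S\subset\mathcal D_{j(k)}$ satisfies*
$$\|\phi-m-tw_S\|_{-a}\ge c_2te_k\qquad\text{for all }\phi\in\mathcal N_k.$$

**Lemma 5.** *Let $r_k^{\mathrm I}\to\infty$, let $\beta_k>0$ satisfy $2^{-(1+a)k}=o(\beta_k)$, and let $\mathcal B\subset H^1(\Omega)$ be bounded. There are $\varepsilon_k\to0$ such that, for large $k$ and every $f\in\mathcal B$, some $\phi\in\mathcal N(N_k,L_k,r_k^{\mathrm I})$ satisfies*
$$\|\phi\|_1\le\|f\|_1+\varepsilon_k,\qquad\|f-\phi\|_{-a}\le\varepsilon_k\beta_k.$$

## 3 Limits of the expanding neural network methods

### 3.1 Assumptions

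**Assumption 1 (for Algorithm 1).** The map $A:L^2(\Omega)\to\mathcal Y$ takes values in a Banach space and may be nonlinear. For some $C_A\ge1$ and all $f,f'$,
$$C_A^{-1}\|f-f'\|_{-a}\le\|A(f)-A(f')\|_{\mathcal Y}\le C_A\|f-f'\|_{-a}.$$
The weights $\beta_k>0$ satisfy $e_k=o(\beta_k)$ and $q_1\le\beta_{k+1}/\beta_k\le q_2$, where $0<q_1\le q_2<1$.

The weights prescribed in [2] for Algorithm 1 are $\beta_k=c\,2^{-\alpha\theta k}$. They satisfy these conditions. Since $A$ is Lipschitz, the natural value is $\theta=1$.

**Assumption 2 (for Algorithm 2).** The map $A:L^2(\Omega)\to\mathcal Y$ is linear and injective, $\mathcal Y$ is a Hilbert space, and $\|Au\|_{\mathcal Y}\le C_A\|u\|_{-a}$. The radii $r_k^{\mathrm I}$ tend to infinity. The weights $\beta_k>0$ are nonincreasing and tend to zero, and for some $q_1>0$,
$$\beta_{k+1}\ge q_1\beta_k,\qquad2^{-(1+a)k}=o(\beta_k).$$

The weights prescribed in [2] for Algorithm 2, with $\theta=1$, satisfy
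$$\beta_k\asymp\big(2^{kd}/\log k\big)^{-2(s-1)/d}\quad\text{for large }k. \tag{5}$$
They meet these conditions whenever $a\ge2s-3$.

### 3.2 Expanding neural network regularization algorithms

Fix $\tau>1$. As in [2], all minimizers are global. If there are several, any selection rule based on the data may be used.

**Algorithm 1.** For $k=1,2,\dots$, let $f_k$ minimize
$$\|A(\phi)-g^\delta\|_{\mathcal Y}+\beta_k\|\phi\|$$
over $\mathcal N_k$, and put $\rho_k=\|A(f_k)-g^\delta\|_{\mathcal Y}$. Return $f^\delta=f_{k(\delta)}$, where $k(\delta)$ is the first $k\ge k_0$ with $\rho_k\le\tau\delta$.

The index $k_0$ encodes the admissibility conditions of [2], which forbid stopping until the approximation bound is below an input $\eta$. Under Assumption 1, every small $\eta>0$ is a valid input. We consider both a fixed $k_0$, as in [2], and a $k_0$ that depends on $\delta$.

**Algorithm 2.** In Phase I, minimize
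$$J_k(\phi)=\|A\phi-g^\delta\|_{\mathcal Y}+\beta_k\|\phi\|_1$$
over $\mathcal N(N_k,L_k,r_k^{\mathrm I})$. Return the minimizer at the first index $k(\delta)$ with $\min J_k\le\tau\delta$.

Phase II of [2] starts only if this test fails at or beyond a target architecture. By the definition of the target in [2], every such stage satisfies
$$\beta_k\le\frac{(\tau-1)\delta}{2\|f^\dagger\|_1}. \tag{6}$$
Nothing else about Phase II will be needed. For both algorithms, we write $N(\delta)=N_{k(\delta)}$ and $L(\delta)=L_{k(\delta)}$.

### 3.3 Worst-case analysis of the algorithms

Two indices govern Algorithm 1:
$$k_{\rm app}=\min\{k:e_k\le\delta\},\qquad k_{\rm pen}=\min\Big\{k:\beta_k\le\delta^{\frac{a-\alpha}{a+\alpha}}\Big\}.$$
At the first, the architecture becomes rich enough to fit the data. At the second, the penalty becomes weak enough to allow the fit. Put
$$k_*=\max\{k_{\rm app},k_{\rm pen}\},\qquad R(\delta)=\max\Big\{\delta^{\frac\alpha{\alpha+a}},\ \big(\delta/\beta_{k_{\rm app}}\big)^{1/2}\Big\}.$$
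Since $e_{k_{\rm app}}\asymp\delta$, Assumption 1 gives $R(\delta)\to0$. The first term of $R(\delta)$ is the usual optimal order of recovery for smoothness $\alpha$ and degree of ill-posedness $a$.

**Theorem 2.** *Consider Algorithm 1 under Assumption 1. Suprema are taken over $f^\dagger\in\mathcal F$ and admissible data. The following assertions hold as $\delta\to0$.*

*(a)* ***Terminal architecture.*** *If $k_0\le k_*$, and in particular if $k_0$ is fixed, then*
$$\sup k(\delta)=k_*+O(1).$$

*(b)* ***Lower bound on the error.*** *For every choice of $k_0$,*
$$\sup\|f^\delta-f^\dagger\|\gtrsim R(\delta).$$
*The same holds for every rule, based on $g^\delta$ and $\delta$, that returns an iterate $f_k$ with $\rho_k\le\tau\delta$.*

*(c)* ***Upper bound on the error.*** *If $k_0=k_{\rm app}$, then $\sup\|f^\delta-f^\dagger\|\lesssim R(\delta)$. If $k_0$ is fixed, then $\sup\|f^\delta-f^\dagger\|\to0$.*

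**Theorem 3.** *Consider Algorithm 2 under Assumption 2, and let $f^\dagger\in H^1(\Omega)\setminus\{0\}$.*

*(a)* ***Terminal architecture.*** *For small $\delta$ and all admissible data, the algorithm stops in Phase I, and $\beta_{k(\delta)}\asymp\delta$.*

*(b)* ***Failure of strong convergence.*** *There are $\delta_n\to0$ and admissible data $g^{\delta_n}$ such that*
$$\liminf_{n\to\infty}\|f^{\delta_n}-f^\dagger\|_1\ge\frac{\|f^\dagger\|_1}{\sqrt{\tau-1}}.$$

Inserting concrete weights gives the following laws.

- **Algorithm 1 with the weights of [2], $\theta=1$.** Here $2^{k_{\rm app}}\asymp\delta^{-1/(2(\alpha+a))}|\log\delta|^{-3/(2d)}$, and the orders are:

| | worst-case $N(\delta)$ | $R(\delta)$ |
|---|---|---|
| $a<3\alpha/2$ | $\delta^{-\frac d{2(\alpha+a)}}\lvert\log\delta\rvert^{-3/2}$ | $\delta^{\frac{\alpha+2a}{4(\alpha+a)}}\lvert\log\delta\rvert^{-\frac{3\alpha}{4d}}$ |
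| $a\ge3\alpha/2$ | $\delta^{-\frac d\alpha\cdot\frac{a-\alpha}{a+\alpha}}$ | $\delta^{\frac\alpha{\alpha+a}}$ |

- **Algorithm 1 with balanced weights.** Let $a>\alpha$ and $\beta_k=h_k^{a-\alpha}$. Then $k_{\rm pen}=k_{\rm app}$. With $k_0=k_{\rm app}$, the error has the optimal order, and the width has the order in the first row of the table. By Lemma 4, no stage with a smaller order of width can meet the discrepancy test for all $f^\dagger\in\mathcal F$.

- **Algorithm 2 with the weights (5).** For every nonzero solution,
$$N(\delta)L(\delta)\asymp\delta^{-\frac d{2(s-1)}}\,|\log\delta|\,\log|\log\delta|.$$
This matches the second bound in (1) up to a logarithm, even when $f^\dagger$ is a constant.

**Remark 1.** The rate $R(\delta)$ has the optimal order if and only if $k_{\rm pen}\ge k_{\rm app}-O(1)$. Thus Algorithm 1 can be order optimal only when the penalty alone already delays stopping to the worst-case stage. When the architecture is the bottleneck, the penalty has become too weak by the time the data can be fitted, and the network also fits the noise.

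**Remark 2.** For fixed $k_0$, we do not prove that the rate $R(\delta)$ is attained. Estimate (10) below gives this rate for every run that reaches stage $k_{\rm app}$, but it is weaker for runs that stop much earlier. Also, the extremal solutions in Theorem 2 depend on $\delta$, whereas Theorem 3 concerns each fixed solution.

The key to Theorem 2(b) is a function that is hard to approximate at stage $k$, although its two halves are easy. Define
$$U_k(w)=\min_{\phi\in\mathcal N_k}\Big(\|\phi-m-w\|_{-a}+\beta_k\|\phi-m-w\|^2\Big).$$

**Lemma 6.** *Let Assumption 1 hold. For each $\Lambda\ge1$, there is an integer $C_\Lambda$ with the following property. For small $\delta$ and $k=k_{\rm app}-C_\Lambda$, there is $w=w'+w''$ such that $m+w\in\mathcal F$, $\bar w=0$, $\|w\|\le\gamma h_k^\alpha$, and*
$$U_k(w)\ge\Lambda\delta,\qquad U_k(w')\le\delta/\Lambda,\qquad U_k(w'')\le\delta/\Lambda.$$

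*Proof.* If $\phi\in\mathcal N_k$ and $t\in[0,1]$, then $m+t(\phi-m)\in\mathcal N_k$. Hence
$$U_k(tw)\le t\,U_k(w). \tag{7}$$
Let $j=j(k)$, and halve $\mathcal D_j$ repeatedly. A block of generation $i$ consists of $2^{jd-i}$ consecutive cubes. Since $2^{jd}\lesssim N_k^2k^3$, there is a fixed $D$ such that Lemma 2, with $W=N_k$, applies to all blocks of generation $D$.

For $0\le i\le D$, put $t_i=\Lambda^{-2(D-i)}$ and consider the statement
$$P(i):\quad U_k(t_iw_S)\le\delta/\Lambda\ \text{ for every $S$ contained in a block of generation $i$.}$$
Choose $C_\Lambda$ so large that $c_2t_0e_k>\delta$. For small $\delta$, Lemma 4 shows that $P(0)$ is false. Lemma 2 shows that $P(D)$ is true, because $2^{-\Gamma k}=o(\delta)$.

Consequently, for some $i$, the statement $P(i)$ is false and $P(i+1)$ is true. Let $S$ violate $P(i)$, and let $S'$ and $S''$ be its parts in the two halves of its block. Put $w'=t_{i+1}w_{S'}$ and $w''=t_{i+1}w_{S''}$. The two upper bounds follow from $P(i+1)$. By (7), $U_k(w)\ge\Lambda^2U_k(t_iw_S)>\Lambda\delta$. ∎

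**Proof of Theorem 2.** We first derive an inequality that gives all the upper bounds.

If $a>\alpha$, put $\alpha_0=\alpha$. Otherwise take $\alpha_0\in(0,a)$. Define
$$\mu=\frac{2\alpha_0}{a+\alpha_0}\in(0,1),\qquad\omega(x)=x+x^\mu.$$
When $a\le\alpha$, we choose $\alpha_0$ so close to $a$ that $\beta_k^{1/(1-\mu)}\lesssim e_k$. This is possible because $\beta_k\lesssim q_2^k$. When $a>\alpha$, we have $\beta_{k_{\rm pen}}\asymp\delta^{1-\mu}$. In both cases,
$$e_{k_*}+\beta_{k_*}^{1/(1-\mu)}\lesssim\delta,\qquad\delta/\beta_{k_*}+\delta^\mu\lesssim R(\delta)^2. \tag{8}$$

We use the usual frequency splitting for variational source conditions [17]. Extend $f^\dagger$ to a function on $\mathbb R^d$ with fixed compact support and bounded $C^{\alpha_0}$ norm. For $t\ge1$, its part with frequencies above $t$ has $L^2$ norm $O(t^{-\alpha_0})$. Since $\alpha_0<a$, summation over dyadic annuli shows that the remaining part has $H^a$ norm $O(t^{a-\alpha_0})$. Therefore
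$$|\langle f^\dagger,u\rangle|\lesssim t^{-\alpha_0}\|u\|+t^{a-\alpha_0}\|u\|_{-a}.$$
Taking $t=\max\{1,\|u\|_{-a}^{-1/(a+\alpha_0)}\}$ gives
$$|\langle f^\dagger,u\rangle|\le\tfrac14\|u\|^2+C\omega(\|u\|_{-a}).$$
Next,
$$\|f^\dagger+u\|-\|f^\dagger\|=\frac{2\langle f^\dagger,u\rangle+\|u\|^2}{\|f^\dagger+u\|+\|f^\dagger\|},$$
and the denominator lies between $m$ and $2M+\|u\|$. It follows that
$$\frac{c\|u\|^2}{1+\|u\|}-C\omega(\|u\|_{-a})\le\|f^\dagger+u\|-\|f^\dagger\|\le C\|u\|^2+C\omega(\|u\|_{-a}).$$

Put $u_k=f_k-f^\dagger$, so that $\|u_k\|_{-a}\le C_A(\rho_k+\delta)$. Compare $f_k$ with the network of Lemma 3, and note that $h_k^{2\alpha}\le e_k^\mu$. For all large $k$, we obtain
$$\rho_k+c\beta_k\frac{\|u_k\|^2}{1+\|u_k\|}\le\delta+Ce_k+C\beta_k\,\omega(\rho_k+\delta+e_k). \tag{9}$$

**(a) Terminal architecture.** Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)/(1-\varepsilon)<\tau$. For large $k$, Young's inequality gives $C\beta_k\omega(x)\le\varepsilon x+C'\beta_k^{1/(1-\mu)}$ for all $x\ge0$. Hence (9) yields
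$$(1-\varepsilon)\rho_k\le(1+\varepsilon)\delta+C\big(e_k+\beta_k^{1/(1-\mu)}\big).$$
By (8), the bracket is $O(\delta)$ at $k=k_*$, and it decreases geometrically in $k$. Thus $k(\delta)\le k_*+C$.

For the first lower bound, take $k=k_{\rm app}-C$ with $C$ so large that $c_2e_k>C_A\tau\delta$. Use the solution from Lemma 4 with $t=1$, and exact data. No element of $\mathcal N_k$ passes the discrepancy test, so $k(\delta)>k_{\rm app}-C$.

If $a\le\alpha$, then $k_{\rm pen}=O(1)$ and we are done. Suppose that $a>\alpha$. Let $w=w_{\mathcal D_j}$, where $j$ is the largest integer with $c_*\|w\|_{-a}\ge C_A\tau\delta$. Then $\|w\|_{-a}\asymp\delta$ and $\|w\|^2\asymp\delta^\mu$.

Take $f^\dagger=m+w$ with exact data. If $\rho_k\le\tau\delta$, then $|\bar f_k-m|\lesssim\delta$, and Lemma 1 gives $\|f_k-\bar f_k\|^2\gtrsim\delta^\mu$. Since $\mu<1$, it follows that $\|f_k\|\ge m+c\delta^\mu$. On the other hand, comparison with the constant network $m$ gives
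$$\beta_k\|f_k\|\le C\delta+\beta_km.$$
Hence $\beta_k\lesssim\delta^{1-\mu}$, which implies $k\ge k_{\rm pen}-C$.

**(b) Lower bound on the error.** Let $j$ be the smallest integer with $C_A\|w_{\mathcal D_j}\|_{-a}\le\delta$. The datum $A(m)$ is admissible for both $m$ and $m+w_{\mathcal D_j}$. The worst-case error is therefore at least $\frac12\|w_{\mathcal D_j}\|\gtrsim\delta^{\alpha/(\alpha+a)}$.

To obtain the second term of $R(\delta)$, take $k,w,w',w''$ from Lemma 6. The constant $\Lambda\ge2C_A(\tau+1)$ will be fixed below. Put
$$f^\dagger=m+w,\qquad\nu=\Big(\frac\delta{\Lambda\beta_k}\Big)^{1/2}.$$
For fixed $\Lambda$, we have $\nu\asymp(\delta/\beta_{k_{\rm app}})^{1/2}$ and $\|w\|\lesssim\delta^{\alpha/(\alpha+a)}$. If $\nu\le\|w\|$, the preceding bound already proves the claim. We may thus assume that $\|w\|\le\nu$.

Let $v=\nu2^{ld/2}\Psi(2^l\cdot)$, where $l\ge0$ is the smallest integer with $C_A\|v\|_{-a}\le\delta$. Since $\nu/\delta\to\infty$, Lemma 1 and the minimality of $l$ give
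$$\|v\|=\nu,\qquad\bar v=0,\qquad\|v\|_{-a}\ge c\delta,$$
with $c$ independent of $\Lambda$. The function $v-m$ is a network of fixed size with parameters bounded by $2^{O(k)}$. By (4), it belongs to $\mathcal N_k$ for small $\delta$.

Use the admissible data $g^\delta=A(f^\dagger+v)$. We show that every iterate $f_i$ with $\rho_i\le\tau\delta$ has error at least a constant multiple of $\nu$.

*Case $i\le k$.* Here $f_i\in\mathcal N_k$ and
$$\|f_i-f^\dagger\|_{-a}\le C_A(\tau+1)\delta\le\Lambda\delta/2.$$
Since $U_k(w)\ge\Lambda\delta$, we get $\beta_k\|f_i-f^\dagger\|^2\ge\Lambda\delta/2$. Hence $\|f_i-f^\dagger\|\ge\nu$.

*Case $i>k$.* Let $\phi'$ and $\phi''$ attain $U_k(w')$ and $U_k(w'')$. By (3),
$$\psi=\phi'+\phi''+(v-m)\in\mathcal N_i.$$
The difference
$$z=\psi-f^\dagger-v=(\phi'-m-w')+(\phi''-m-w'')$$
satisfies $\|z\|_{-a}\le2\delta/\Lambda$ and $\|z\|\le2\nu$. Thus $\psi-m=w+v+z$ has mean $\bar z$ and norm at most $4\nu$. Consequently,
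$$\|\psi\|\le m+|\bar z|+8\nu^2/m.$$
Also, $f^\dagger+v$ has mean $m$, so $\|f_i\|\ge\bar f_i\ge m-C\rho_i$. The minimality of $f_i$ now gives
$$\rho_i\le\frac{2C_A\delta}\Lambda+\beta_i\Big(\frac{C\delta}\Lambda+\frac{8\nu^2}m+C\rho_i\Big).$$
We have $\beta_i\le\beta_k\to0$ and $\beta_k\nu^2=\delta/\Lambda$. For small $\delta$, it follows that $\rho_i\le C\delta/\Lambda$, with $C$ independent of $\Lambda$. Fix $\Lambda$ so large that this implies
$$\|(f_i-f^\dagger)-v\|_{-a}\le C_A\rho_i\le c_*\|v\|_{-a}.$$
Lemma 1 yields $\|f_i-f^\dagger\|\gtrsim\nu$, which proves (b).

**(c) Upper bound on the error.** If $k=k(\delta)$ is large, then (9) and $\rho_k\le\tau\delta$ give
$$\frac{\|u_k\|^2}{1+\|u_k\|}\lesssim\frac{\delta+e_k}{\beta_k}+(\delta+e_k)^\mu. \tag{10}$$
By (a), $\beta_k\gtrsim\beta_{k_*}$. If $k_0=k_{\rm app}$, then also $e_k\le\delta$, and (8) bounds the right side by $CR(\delta)^2$. Since $R(\delta)\to0$, the first claim follows.

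For fixed $k_0$, consider any sequence of solutions in $\mathcal F$ and admissible data with $\delta\to0$. Along a subsequence on which $k(\delta)\to\infty$, the right side of (10) tends to zero by (8) and $e_k=o(\beta_k)$. Along a subsequence on which $k(\delta)\le K$, the errors lie in the compact set $\mathcal N_K-\mathcal F\subset L^2(\Omega)$. They tend to zero in $\|\cdot\|_{-a}$, and hence in $L^2(\Omega)$. This proves uniform convergence. ∎

**Proof of Theorem 3.** Put $F=\|f^\dagger\|_1$.

**(a) Terminal architecture.** By Lemma 5, for large $k$ and all admissible data,
$$\min J_k\le\delta+\beta_k(F+o(1))\le\delta+2F\beta_k.$$
For small $\delta$, every stage satisfying (6) is large and therefore passes the test. Phase II is never entered. The algorithm stops no later than the first such stage, so
$$\beta_{k(\delta)}\ge\frac{q_1(\tau-1)\delta}{2F}.$$
The stopping test shows that $\|f^\delta\|_1\le\tau\delta/\beta_{k(\delta)}$ is bounded and that $Af^\delta\to Af^\dagger$. By injectivity, $f^\delta\rightharpoonup f^\dagger$ in $H^1(\Omega)$ along every sequence of admissible data with $\delta\to0$. Hence $\liminf\|f^\delta\|_1\ge F$, and the test gives $\beta_{k(\delta)}\le(\tau+o(1))\delta/F$.

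**(b) Failure of strong convergence.** The operator $A:H^1(\Omega)\to\mathcal Y$ is compact and injective. Let $\lambda_n\to0$ be its singular values, and let $v_n$ be the corresponding $H^1$-orthonormal singular functions. Put
$$t=\frac F{\sqrt{\tau-1}},\qquad\delta_n=t\lambda_n,\qquad g^{\delta_n}=A(f^\dagger+tv_n).$$
Suppose that $\|f^{\delta_n}-f^\dagger\|_1\to E<t$ along a subsequence. By (a), $k(\delta_n)\to\infty$, and we may assume that $\beta_{k(\delta_n)}/\lambda_n\to\kappa\in(0,\infty)$. Both $f^{\delta_n}-f^\dagger$ and $v_n$ tend weakly to zero. Therefore
$$\|f^{\delta_n}\|_1\to X:=\sqrt{F^2+E^2},\qquad\|f^\dagger+tv_n\|_1\to Y:=\sqrt{F^2+t^2}=\sqrt\tau\,t.$$

Projecting onto $Av_n$ shows that the residual is at least $\lambda_n(t-\|f^{\delta_n}-f^\dagger\|_1)$. The objective at termination is at most $\tau\delta_n$. By Lemma 5 applied to $f^\dagger+tv_n$, it is also at most $\beta_{k(\delta_n)}(Y+o(1))$. Dividing by $\lambda_n$ and passing to the limit gives
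$$t-E+\kappa X\le\min\{\kappa Y,\ \tau t\}. \tag{11}$$
Strict convexity of $x\mapsto\sqrt{F^2+x^2}$ gives $Y-X<(t/Y)(t-E)$. The first bound in (11) therefore forces $\kappa>Y/t$. But then
$$t-E+\kappa X>t-E+\frac Yt\Big(Y-\frac tY(t-E)\Big)=\frac{Y^2}t=\tau t,$$
which contradicts the second bound. ∎

## 4 Examples

**Example 1 (Computerized tomography).** The Radon transform in the plane, with $L^2$ data, satisfies Assumption 1 with $a=1/2$ [18, Theorem II.5.1]. Take Lipschitz solutions and the weights of [2] with $\theta=1$. The bound (1) gives width $O(\delta^{-2})$, whereas the exact worst-case order is $\delta^{-2/3}|\log\delta|^{-3/2}$. The worst-case error of Algorithm 1 is at least of order $\delta^{1/3}|\log\delta|^{-3/8}$, whereas the optimal order is $\delta^{2/3}$.

**Example 2 (Bessel potentials).** The operator $(I-\Delta)^{-a/2}$, applied to the extension by zero and mapping into $L^2(\mathbb R^d)$, satisfies Assumption 1 with $C_A=1$. It is locally $\theta$-Hölder for every $\theta\in(0,1]$. With $\beta_k=c\,2^{-\alpha\theta k}$, Theorem 2(a) gives
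$$\sup N(\delta)\gtrsim\delta^{-\frac d{\alpha\theta}\cdot\frac{a-\alpha}{a+\alpha}}.$$
Now let $a\to\infty$. No exponent smaller than $d/(\alpha\theta)$ can hold in the first bound of (1), uniformly on $\mathcal F$, for all the operators allowed in [2].

**Example 3 (Gaussian deconvolution and backward heat conduction).** These are Examples 1 and 2 of [2]. Both operators are injective. Their adjoints map $L^2(\Omega)$ boundedly into every $H^n(\Omega)$, so $\|Au\|\lesssim\|u\|_{-a}$ for every $a$. Assumption 2 thus holds with the weights (5) and the radii $r_k^{\mathrm I}=1000k$ used there.

The experiments in [2] take $\tau=1.05$ and $\tau=1.2$ for Algorithm 2. By Theorem 3, the worst-case relative $H^1$ errors have upper limits of at least $\sqrt{20}$ and $\sqrt5$, respectively. This is consistent with the $L^2$ convergence proved in [2]. Theorem 3(a) also confirms, for small $\delta$, the observation made there that Phase II is not triggered in these two examples.

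## 5 Conclusions

For the schedule, penalties and operators considered here, the two algorithms of [2] behave very differently. Algorithm 1 converges strongly and stops at a smaller width than (1) suggests. With its original weights and $\theta=1$, however, it cannot be order optimal when $a<3\alpha/2$. Algorithm 2 uses essentially the whole architecture allowed by (1), and its weak convergence in $H^1$ cannot be strengthened to norm convergence. It remains open whether Algorithm 1 attains the rate $R(\delta)$ when $k_0$ is fixed.

## Appendix: Proofs of Lemmas 2–5

**Proof of Lemma 2.** Put $\varepsilon=c\,2^{-2\Gamma k}$ and $H(t)=\sigma(1+t/\varepsilon)-\sigma(t/\varepsilon)$. Let $G$ be the set of $x\in\Omega$ for which every $2^jx_i$ has fractional part at most $1-\varepsilon$. Then $|\Omega\setminus G|\le d\varepsilon$.

Let $B=2^{\lceil k/2\rceil}$, so that $2^j\le B^6$. Starting from $y_i=2^jx_i$, perform the updates
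$$y_i\leftarrow y_i-B^\ell\sum_{b=1}^{B-1}H(y_i-bB^\ell),\qquad\ell=5,4,\dots,0.$$
On $G$, they remove the base-$B$ digits of the integer part exactly. Thus six layers of width $O(B)$ compute $y=2^jx-z_Q$ and $z_Q$ for $x\in G\cap Q$.

Number the cubes consecutively so that the given block has positions $1,\dots,n$. The position $\iota$ of $Q$ is an affine function of $z_Q$. Let $p$ be piecewise linear on $[0,1]$ with nodes $\iota/(n+1)$, $0\le\iota\le n+1$. Give it the value $1/(n+1)$ at the positions of $S$ and the value zero at the other nodes. Then $p$ is $1$-Lipschitz.

Apply Theorem 1(i) with width $\lfloor W/2\rfloor$ and depth $K=\lfloor c'k\rfloor$. If $c_1$ is small in terms of $c'$, we obtain a network $\tilde p$ with $|\tilde p-p|\le1/(4(n+1))$ on $[0,1]$. With $\operatorname{cl}(t)=\sigma(t)-\sigma(t-1)$, define
$$\xi=\operatorname{cl}\Big(2(n+1)\,\tilde p\big(\operatorname{cl}(\iota/(n+1))\big)-\tfrac12\Big).$$
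On $G\cap Q$, this equals $1$ if $Q\in S$ and $0$ otherwise. Hence $\xi$ and $\Psi(y_1+2(1-\xi),y_2,\dots,y_d)$ agree with the two target functions almost everywhere on $G$. Both are uniformly bounded, so their $L^2$ errors are at most $C\sqrt\varepsilon\le2^{-\Gamma k}$ for small $c$.

These networks have width at most $W$, depth $K+O(1)$, and parameters at most $2^{Ck}$, with $C$ independent of $c'$. For small $c'$, inclusion (4) places them in $\mathcal N(W,k,2^k)$. ∎

**Proof of Lemma 3.** Let $(\pi^i)$ be an orthonormal basis of $\mathcal P$ in $L^2(\Omega)$. For a sufficiently large fixed $j_0$, no nonzero element of $\mathcal P$ has mean zero on all cubes of $\mathcal D_{j_0}$. Hence there are step functions $\zeta^i$ on $\mathcal D_{j_0}$ that are biorthogonal to $(\pi^i)$. The operator
$$Tu=\bar u+\sum_i\langle u-\bar u,\pi^i\rangle\zeta^i$$
fixes constants, and $u-Tu\perp\mathcal P$. Let $T_j$ apply its rescaled version on each cube of $\mathcal D_j$. Then $\|f-T_jf\|_\infty\lesssim2^{-j\alpha}$, and (2) gives $\|f-T_jf\|_{-a}\lesssim2^{-j(\alpha+a)}$.

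Let $J$ be the largest integer with $2^J\le c/h_k$, where $c$ will be small. Write
$$T_Jf=T_0f+\sum_{j=0}^{J-1}V_j,\qquad V_j=T_{j+1}f-T_jf.$$
On each cube of $\mathcal D_j$, the function $V_j$ is a rescaled element of the fixed space of step functions on $\mathcal D_{j_0+1}$ that are orthogonal to $\mathcal P$. Its coefficients in a fixed basis of this space are $O(2^{-j\alpha})$. Round them to multiples of
$$\Delta_j=2^{-J\alpha-(a+1)(J-j)},$$
and call the result $\tilde V_j$. The rounding error is still orthogonal to $\mathcal P$ on each cube of $\mathcal D_j$. By (2), the function $q=T_0f+\sum_j\tilde V_j$ satisfies
$$\|f-q\|\lesssim2^{-J\alpha}+\sum_j\Delta_j\lesssim h_k^\alpha,\qquad\|f-q\|_{-a}\lesssim2^{-J(\alpha+a)}+\sum_j2^{-ja}\Delta_j\lesssim e_k.$$

The integers produced by rounding at level $j$ have $O(J-j)$ binary digits. Separate signs, digits, basis elements and subcubes. This writes $\tilde V_j$ as a combination, with bounded coefficients, of $O(J-j)$ indicators of unions of cubes in $\mathcal D_{j+j_0+1}$. The term $T_0f$ needs $O(1)$ further indicators, which we count at level $j=0$.

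Approximate each indicator by Lemma 2, with width
$$W_j=2^k+\Big\lceil\big(2^{(j+j_0+1)d}/(c_1k^3)\big)^{1/2}\Big\rceil.$$
The total width is at most
$$C\sum_j(J-j)W_j\le C\big(k^22^k+c^{d/2}2^{kd}\big)\le N_k$$
for small $c$ and large $k$. The depth is at most $k$, and the parameters are at most $Ck^22^k\le r_k$. The additional $L^2$ error is $O(k^22^{-\Gamma k})=o(e_k)$. ∎

**Proof of Lemma 4.** By Theorem 1(ii), $\mathcal N_k$ has a $2^{-\Gamma k}$-net with at most $\exp(Ch_k^{-d})$ elements. Put $n=2^{j(k)d}\ge2^{D_0d}h_k^{-d}$. The Varshamov–Gilbert bound [19, Lemma 2.9] gives at least $2^{n/8}$ subsets of $\mathcal D_{j(k)}$ whose pairwise symmetric differences have at least $n/8$ elements. Fix $D_0$ so large that these subsets outnumber the net.

By Lemma 1, the corresponding functions $m+tw_S$ are $4c_2te_k$-separated in $\|\cdot\|_{-a}$, for some $c_2>0$. Suppose that all of them were within $c_2te_k$ of $\mathcal N_k$. Then two would be within $c_2te_k+2^{-\Gamma k}$ of the same point of the net. This is impossible for large $k$. ∎

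**Proof of Lemma 5.** Let $j=k-C_0$, where $C_0$ is a large constant. Let $\Pi f$ be the $H^1$-orthogonal projection of $f$ onto the continuous piecewise linear functions on the Kuhn triangulation of $\mathcal D_j$. Then $\|\Pi f\|_1\le\|f\|_1$. Since $\Omega$ is convex, the Aubin–Nitsche estimate [16] gives $\|f-\Pi f\|\lesssim2^{-j}$ on $\mathcal B$.

A polynomial orthogonal to all pyramids vanishes. Hence there are finite combinations $\Phi^i$ of pyramids that are biorthogonal to $(\pi^i)$. For $0\le l\le j$, put
$$y=\sum_{Q\in\mathcal D_l}\sum_i2^{ld}\langle f-\Pi f,1_Q\pi^i_Q\rangle\,\Phi^i_Q,\qquad\phi=\Pi f+y.$$
Then $\|y\|\lesssim2^{-j}$ and $\|y\|_1\lesssim2^{l-j}$. Moreover, $f-\phi\perp\mathcal P$ on each cube of $\mathcal D_l$. By (2),
$$\|\phi\|_1\le\|f\|_1+C2^{l-j},\qquad\|f-\phi\|_{-a}\lesssim2^{a(j-l)}2^{-(1+a)j}.$$
Let $j-l\to\infty$ so slowly that the last expression is $o(\beta_k)$.

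The nodal basis functions are translates and dilates of the fixed ReLU network
$$\sigma\big(1-\max\{0,x_1,\dots,x_d\}+\min\{0,x_1,\dots,x_d\}\big).$$
Thus $\phi$ is a network of bounded depth and width $O(2^{jd})$, with parameters bounded by $2^{O(k)}$. Its width is at most $N_k$ if $C_0$ is large. By (4), it has a representation with radius $r_k^{\mathrm I}$ and depth $O(1+k/\log r_k^{\mathrm I})$, which is at most $L_k$ for large $k$. ∎

## References

[1] Engl, H.W., Hanke, M., Neubauer, A.: Regularization of Inverse Problems. Kluwer, Dordrecht (1996)

[2] Zhu, Q., Wang, L., Zhang, Y.: Deep neural network yields regularization for ill-posed inverse problems. arXiv:2606.00517 (2026)

[3] Wang, L., Zhu, Q., et al.: Shallow neural network yields regularization for ill-posed inverse problems. arXiv:2511.16171 (2025)

[4] Palumbo, B., Massa, P., Benvenuto, F.: Convergence rates for Tikhonov regularization on compact sets: application to neural networks. arXiv:2505.19936 (2025)

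[5] Anzengruber, S.W., Hofmann, B., Mathé, P.: Regularization properties of the sequential discrepancy principle for Tikhonov regularization in Banach spaces. Appl. Anal. **93**, 1382–1400 (2014)

[6] Jin, Q.: On saturation of the discrepancy principle for nonlinear Tikhonov regularization in Hilbert spaces. arXiv:2405.08269 (2024)

[7] Burger, M., Osher, S.: Convergence rates of convex variational regularization. Inverse Probl. **20**, 1411–1421 (2004)

[8] Kunisch, K.: On a class of damped Morozov principles. Computing **50**, 185–198 (1993)

[9] Yarotsky, D.: Optimal approximation of continuous functions by very deep ReLU networks. In: Conference on Learning Theory, pp. 639–649 (2018)

[10] Shen, Z., Yang, H., Zhang, S.: Optimal approximation rate of ReLU networks in terms of width and depth. J. Math. Pures Appl. **157**, 101–135 (2022)

[11] Ou, W., Schenkel, P., Bölcskei, H.: Three quantization regimes for ReLU networks. arXiv:2405.01952 (2024)

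[12] Ou, W., Bölcskei, H.: Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378 (2024)

[13] Siegel, J.W.: Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. J. Mach. Learn. Res. **24** (2023)

[14] Yang, Y.: On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. Appl. Comput. Harmon. Anal., 101797 (2025)

[15] Hernandez, M., Zuazua, E.: Quantitative universal approximation and statistical estimation with narrow ReLU networks. arXiv:2612.08525 (2026)

[16] Brenner, S.C., Scott, L.R.: The Mathematical Theory of Finite Element Methods, 3rd edn. Springer, New York (2008)

[17] Hohage, T., Weidling, F.: Characterizations of variational source conditions, converse results, and maxisets of spectral regularization methods. SIAM J. Numer. Anal. **55**, 598–620 (2017)

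[18] Natterer, F.: The Mathematics of Computerized Tomography. SIAM, Philadelphia (2001)

[19] Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)
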